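# Learning from Noisy Side Information: A Short Proof by an Exact Error Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Yang, Jin and Jain (2010) that a generalized maximum entropy model trained on noisy pairwise constraints is uniformly close to the model trained on perfect ones. We show that the difference between the two models is exactly a rescaled, weighted ridge regression of the label noise. The theorem follows from this formula and Hoeffding's inequality, with no separate perturbation theorem for the optimization problem. The resulting bound is at least 64 times smaller than the original, and its leading constant is optimal. The same few lines cover inaccurate noise rates.

## 1. Introduction

Pairwise constraints tell a learner whether two objects share a class. When they are collected automatically, for example from links between documents, some of them are wrong. Yang, Jin and Jain (2010), abbreviated YJJ below, handle such errors by correcting the empirical moments in a generalized maximum entropy model.

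Their main result, Theorem 6, compares the model $\widehat p$ learned from $n$ noisy constraints with the model $p$ learned from the same pairs with their true labels. It states that, with probability at least $1-\delta$, every pair and label satisfy

$$
|\widehat p(y|\mathbf x^1,\mathbf x^2)-p(y|\mathbf x^1,\mathbf x^2)|\le B:=\frac{4m\kappa^2}{\gamma c}\sqrt{\frac 8n\ln\frac{8m}{\delta}}. \tag{1}
$$

Here $m$ is the number of features, $\kappa$ bounds their absolute values, $\gamma$ is the regularization parameter, and $c$ is one minus the sum of the two error rates. YJJ obtain (1) by combining a tail bound for $2m$ corrected moments (their Theorem 3) with a perturbation bound for a constrained problem in $2m$ variables (their Theorem 5), and then passing from parameters to probabilities. A further result (their Theorem 7) treats inaccurate noise rates.

In this paper we **compute the difference between the two models exactly** and bound it only at the end. Both models solve the same equation, with different numerical labels. Subtracting the two equations and applying the mean value theorem gives a linear system for their difference. The proof uses no result of YJJ, and its only probabilistic tool is Hoeffding's inequality for scalar sums.

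Section 2 discusses earlier work, and Section 3 contains the whole proof. Section 4 tests the bound on two examples, and Section 5 concludes.

## 2. Related Work

We first describe work on the model and its stability, and then work on correcting label noise.

### 2.1. Learning from Side Information

**Generalized maximum entropy.** The model, the corrected moments and the bound (1) are due to YJJ. The same authors later gave a convergence result for kernel combination weights (Yang et al., 2012). The correspondence between relaxed moment constraints and regularized likelihood is well known (Altun & Smola, 2006; Dudík et al., 2007). For perfect labels, our Proposition 1 is the stationarity condition of the logistic regression in YJJ's Proposition 2.

We know of no other published proof of (1). Our comparison is with the chain of results printed by YJJ, as we have not seen their supplementary proofs or the full text of the 2012 paper.

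**Stability.** The usual way to compare two regularized models is a stability bound based on convexity (Bousquet & Elisseeff, 2002). Quadrianto et al. (2009) take this route for exponential families with estimated moments. The shortest general version we know is the sensitivity lemma of Chaudhuri et al. (2011), which rests on the strong monotonicity of the gradient of a strongly convex function. To obtain (1) from it, one would remove the sign constraints, check strong convexity, prove and apply the lemma, and add a Lipschitz estimate and a tail bound. We keep the first and last of these steps and replace those between them by one identity.

The device behind the identity, linearizing an estimating equation by the mean value theorem, is classical. It is used in a very similar form for generalized linear and logistic bandits (Filippi et al., 2010; Faury et al., 2020).

### 2.2. Learning from Noisy Label Information

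Debiasing a randomly flipped label by an affine map goes back at least to Warner (1965). Natarajan et al. (2013) apply the correction to general losses, and Patrini et al. (2016) apply it to the label-weighted feature mean. Song et al. (2020, Section 3.4) use the same corrected labels as we do, in logistic regression. These papers analyze the corrected estimator through its risk or its distance from a population parameter, whereas (1) compares two fits on one sample.

None of the individual tools is ours. Our contribution is the short derivation of (1), its optimal constant, and a single treatment of exact and inaccurate noise rates.

## 3. Learning from Noisy Side Information

We first reduce the model to one equation. We then show that noise changes only the labels in that equation, and finally compare the two solutions.

### 3.1. Notations

Write $z=(\mathbf x^1,\mathbf x^2)$ for a pair and $\mathbf k(z)=(K_1(z),\dots,K_m(z))^\top$ for its feature vector, where $|K_j(z)|\le\kappa$. Norms are Euclidean, as in YJJ's theorem, so $\|\mathbf k(z)\|\le\sqrt m\,\kappa$.

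The training pairs $z_1,\dots,z_n$ have features $\mathbf k_i=\mathbf k(z_i)$, true labels $y_i\in\{\pm1\}$ and observed labels $\widehat y_i\in\{\pm1\}$. We encode the labels as

$$
t_i=\mathbf 1[y_i=+1],\qquad o_i=\mathbf 1[\widehat y_i=+1].
$$

The logistic function $\sigma(u)=1/(1+e^{-u})$ has derivative $\sigma(1-\sigma)\in[0,1/4]$. Throughout, $\gamma>0$ and $0<\delta<1$.

### 3.2. Learning from Perfect Side Information

Given moment vectors $\mathbf b_1,\mathbf b_0\in\mathbb R^m$, the conditional model is

$$
p(+1|z)=1-p(-1|z)=\sigma(\mathbf w^\top\mathbf k(z)),\qquad \mathbf w=\lambda_1-\lambda_0,
$$

where $(\lambda_1,\lambda_0)$ solves

$$
\max_{\lambda_1,\lambda_0\in\mathbb R^m_+}\ \lambda_1^\top\mathbf b_1+\lambda_0^\top\mathbf b_0-\frac\gamma2\left(\|\lambda_1\|^2+\|\lambda_0\|^2\right)-\frac1n\sum_{i}\ln\left(e^{\lambda_1^\top\mathbf k_i}+e^{\lambda_0^\top\mathbf k_i}\right). \tag{2}
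$$

The objective is strictly concave and tends to $-\infty$ at infinity, so the solution exists and is unique. This is how YJJ define the model at an arbitrary pair, in their equations (4) and (5). Supplement A confirms that it agrees with their entropy formulation, which involves only the training pairs.

We consider moments generated by real-valued labels $\tau_1,\dots,\tau_n$:

$$
\mathbf b_1=\frac1n\sum_i\tau_i\mathbf k_i,\qquad \mathbf b_0=\frac1n\sum_i(1-\tau_i)\mathbf k_i. \tag{3}
$$

Perfect side information is the case $\tau_i=t_i$.

**Proposition 1.** *For any real labels $\tau_i$, the weight vector satisfies*

$$
\gamma\mathbf w=\frac1n\sum_i\left(\tau_i-\sigma(\mathbf w^\top\mathbf k_i)\right)\mathbf k_i. \tag{4}
$$

*Proof.* Call the right side $\mathbf r$. The gradients of the objective (2) in $\lambda_1$ and $\lambda_0$ are $\mathbf r-\gamma\lambda_1$ and $-\mathbf r-\gamma\lambda_0$. At the maximum, each partial derivative is nonpositive, and it is zero if its variable is positive. Hence $\gamma\lambda_1=\max(\mathbf r,0)$ and $\gamma\lambda_0=\max(-\mathbf r,0)$ coordinatewise. Their difference is $\mathbf r$. ∎

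From here to the end of Section 4, $p$ and $\mathbf w$ refer to the perfect labels $t_i$.

### 3.3. Learning from Noisy Side Information by Corrected Labels

We adopt the noise model of YJJ.

**Assumption 1.** *The triples $(z_i,y_i,\widehat y_i)$ are independent. Given $(z_i,y_i)$, the label $\widehat y_i$ is correct with probability $c_+$ if $y_i=+1$ and with probability $c_-$ if $y_i=-1$. Moreover, $c=c_++c_--1>0$.*

The learner uses values $\widehat c_+,\widehat c_-$ with $\widehat c=\widehat c_++\widehat c_--1>0$. Their error is $\Delta=\max(|\widehat c_+-c_+|,|\widehat c_--c_-|)$. In our notation, YJJ's corrected moments are

$$
\mathbf b_1=\frac1n\sum_i\frac{o_i-(1-\widehat c_-)}{\widehat c}\,\mathbf k_i,\qquad
\mathbf b_0=\frac1n\sum_i\frac{\widehat c_+-o_i}{\widehat c}\,\mathbf k_i .
$$

Let $\widetilde p$ and $\widetilde{\mathbf w}$ be the resulting model and weights. When $\Delta=0$, this is the model $\widehat p$ in (1).

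The two coefficients of $\mathbf k_i$ sum to one, so these moments have the form (3), with labels $\widetilde t_i=(o_i-1+\widehat c_-)/\widehat c$. Substituting $t_i=1$ and $t_i=0$ in turn gives

$$
\widetilde t_i-t_i=\frac{o_i-\widehat q_i}{\widehat c},\qquad
\widehat q_i=\begin{cases}\widehat c_+&\text{if }y_i=+1,\\ 1-\widehat c_-&\text{if }y_i=-1.\end{cases} \tag{5}
$$

Define $q_i$ in the same way from $c_+$ and $c_-$. Then $q_i=\mathrm E[o_i\mid z_i,y_i]$ and $|q_i-\widehat q_i|\le\Delta$.

### 3.4. Analysis and Application to Inaccurate Noise Rates

The following identity holds for every sample.

**Theorem 2.** *There is a function $s$ with values in $[0,1/4]$ such that, for every pair $z$,*

$$
\widetilde p(+1|z)-p(+1|z)=\frac{s(z)}{\widehat c}\,\mathbf k(z)^\top(\gamma I+S)^{-1}\mathbf e, \tag{6}
$$

*where $S=\frac1n\sum_i s(z_i)\mathbf k_i\mathbf k_i^\top$ and $\mathbf e=\frac1n\sum_i(o_i-\widehat q_i)\mathbf k_i$.*

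*Proof.* Let $\mathbf d=\widetilde{\mathbf w}-\mathbf w$. By the mean value theorem,

$$
\widetilde p(+1|z)-p(+1|z)=s(z)\,\mathbf k(z)^\top\mathbf d,
$$

where $s(z)$ is the value of $\sigma'$ at a point between $\mathbf w^\top\mathbf k(z)$ and $\widetilde{\mathbf w}^\top\mathbf k(z)$. Subtracting the two instances of (4) and using (5) therefore gives $\gamma\mathbf d=\mathbf e/\widehat c-S\mathbf d$. Since $S$ is positive semidefinite, $\mathbf d=(\gamma I+S)^{-1}\mathbf e/\widehat c$. ∎

To bound $\mathbf e$ we use the inequality of Hoeffding (1963): if $V_1,\dots,V_n$ are independent and each lies in a fixed interval of length at most $\ell$, then for $\eta>0$,

$$
\Pr\left(\Big|\frac1n\sum_i(V_i-\mathrm EV_i)\Big|>\ell\eta\right)\le2e^{-2n\eta^2}.
$$

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, for all $z$ and $y$,*

$$
|\widetilde p(y|z)-p(y|z)|\le\frac{m\kappa^2}{4\gamma\widehat c}\,(\eta+\Delta),\qquad \eta=\sqrt{\frac1{2n}\ln\frac{2m}\delta}. \tag{7}
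$$

*In particular, (1) holds with $B/64$ in place of $B$.*

*Proof.* Condition on all the $(z_i,y_i)$. For each $j$, the variables $o_iK_j(z_i)$ are independent, have means $q_iK_j(z_i)$, and lie in intervals of length at most $\kappa$. By Hoeffding's inequality and a union bound over $j$, with probability at least $1-\delta$,

$$
\Big|\frac1n\sum_i(o_i-q_i)K_j(z_i)\Big|\le\kappa\eta\qquad(j=1,\dots,m). \tag{8}
$$

On this event each coordinate of $\mathbf e$ has absolute value at most $\kappa(\eta+\Delta)$. All eigenvalues of the symmetric matrix $\gamma I+S$ are at least $\gamma$, so the absolute value of (6) is at most

$$
\frac1{4\widehat c}\cdot\sqrt m\,\kappa\cdot\frac1\gamma\cdot\sqrt m\,\kappa(\eta+\Delta).
$$

For $y=-1$ the difference only changes sign. This proves (7). When $\Delta=0$ we have $\widehat c=c$, and the last claim follows from $B\ge16m\kappa^2\eta/(\gamma c)$. ∎

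This completes the proof of YJJ's main theorem. The event (8) involves neither $\gamma$ nor $\widehat c_\pm$. Thus (7) holds for all their values at once, and they may be chosen from the training data. Under the hypotheses of YJJ's Theorem 7, it gives the following.

**Corollary 4.** *Suppose also that $0<\rho\le c$ and $\Delta\le\rho/4$. With probability at least $1-\delta$, for all $z$ and $y$,*

$$
|\widetilde p(y|z)-p(y|z)|\le\frac B{32}+\frac{m\kappa^2\Delta}{2\gamma\rho}.
$$

*Proof.* Use $\widehat c\ge c-2\Delta\ge c/2\ge\rho/2$ in (7). ∎

The bound printed in YJJ's Theorem 7 is $B+32\kappa m\Delta/(\gamma\rho^2)$. Corollary 4 implies it whenever $\kappa\rho\le64$, which covers all features bounded by one. Since $\rho\le 1$, the corollary also implies, for every $\kappa$, the same bound with $\kappa^2$ in place of $\kappa$ in the second term. The printed exponent appears to be a misprint: Section 4.2 shows that the printed bound fails for large $\kappa$.

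## 4. Examples

These examples are not needed for the proof. Both use one constant feature $K_1\equiv\kappa$ and independent, uniformly distributed true labels.

### 4.1. Exact Noise Rates

We show that the factor $1/4$ in (7) cannot be replaced by $\theta/4$ for any $0<\theta<1$. Choose $c>0$ with $1-c^2>\theta^2$, and take $\kappa=1$ and $\widehat c_\pm=c_\pm=(1+c)/2$. Then $\mathbf e$ is a scalar $\xi$, the average of $n$ i.i.d. centered variables of variance $(1-c^2)/4$. Formula (6) becomes

$$
|\widehat p-p|=\frac{s\,|\xi|}{c(\gamma+s)}.
$$

Fix a sample and let $\gamma\to\infty$. By (4), both weights tend to zero. Hence $s\to1/4$ and $\gamma|\widehat p-p|\to|\xi|/(4c)$.

If the improved bound held for each $\gamma$, Fatou's lemma would give $\Pr(|\xi|>\theta\eta)\le\delta$ for all $n$ and $\delta$. By the central limit theorem, a standard normal variable $G$ would then satisfy

$$
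\Pr\left(|G|>\theta\sqrt{\frac{2\ln(2/\delta)}{1-c^2}}\right)\le\delta .
$$

As $\delta\to0$, the left side is $\delta^{\theta^2/(1-c^2)+o(1)}$. This eventually exceeds $\delta$, a contradiction.

### 4.2. Inaccurate Noise Rates

Take $c_+=c_-=\rho=1$, $\widehat c_+=3/4$, $\widehat c_-=1$ and $\gamma=\kappa^2$. Then $\Delta=\rho/4$ and $\widetilde t_i=4t_i/3$. For the log-odds $u=\kappa w$, equation (4) reads

$$
u+\sigma(u)=\frac1n\sum_i\tau_i .
$$

As $n\to\infty$, the right side tends almost surely to $1/2$ for the perfect labels and to $2/3$ for the corrected labels. The two log-odds therefore tend to $0$ and to the positive root $u_*$ of $u+\sigma(u)=2/3$. Since $\sigma(u_*)\le1/2+u_*/4$, we have $u_*\ge2/15$. The limiting difference between the models is thus at least $\sigma(2/15)-1/2>0.03$, for every $\kappa>0$.

For fixed $\delta$, the bound printed in YJJ's Theorem 7 tends to $8/\kappa$. At $\kappa=400$ this is $0.02$, so that bound fails with probability tending to one. Their main theorem (1) is unaffected.

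## 5. Conclusions

We have proved the convergence theorem of Yang, Jin and Jain from an exact formula for the difference between the noisy and perfect models. The argument consists of a first-order optimality condition, the mean value theorem and Hoeffding's inequality. It gives the optimal leading constant and handles inaccurate noise rates in the same step.

## Supplementary Material

These two checks confirm that our setting covers that of YJJ. Neither is used in the proofs of Section 3.

### A. The Entropy Formulation

With $H$ the binary entropy, YJJ's problems (2) and (3) maximize

$$
\frac1n\sum_iH(p_i)-\frac{\|\epsilon_1\|^2+\|\epsilon_0\|^2}{2\gamma}
$$

over $p_i\in[0,1]$ and slack vectors $\epsilon_1,\epsilon_0$, subject to

$$
\mathbf g_1:=\frac1n\sum_ip_i\mathbf k_i-\mathbf b_1+\epsilon_1\ge0,\qquad
\mathbf g_0:=\frac1n\sum_i(1-p_i)\mathbf k_i-\mathbf b_0+\epsilon_0\ge0.
$$

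Let $(\lambda_1,\lambda_0)$ solve our problem (2) with moments (3), and let $D$ be its optimal value. At any feasible point, add $\lambda_1^\top\mathbf g_1+\lambda_0^\top\mathbf g_0\ge0$ to the entropy objective and apply

$$
H(p)+pu+(1-p)v\le\ln(e^u+e^v),\qquad \lambda^\top\epsilon-\frac{\|\epsilon\|^2}{2\gamma}\le\frac\gamma2\|\lambda\|^2 .
$$

The first inequality is Jensen's, and the second follows by completing the square. They show that the entropy objective is at most $-D$. They are equalities exactly when $p_i=\sigma((\lambda_1-\lambda_0)^\top\mathbf k_i)$, $\epsilon_1=\gamma\lambda_1$ and $\epsilon_0=\gamma\lambda_0$.

At that point, the proof of Proposition 1 gives $\mathbf g_1=\gamma\lambda_0$, $\mathbf g_0=\gamma\lambda_1$ and $\lambda_1^\top\lambda_0=0$. The point is therefore feasible and attains $-D$, so it is the unique optimum.

### B. The Sampling Assumption

YJJ state their sampling hypothesis once for $(z_i,y_i)$ and once for $(z_i,\widehat y_i)$. Suppose this is read as saying only that each of the two sequences is i.i.d., with the noise law holding for each $i$.

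Then $o_iK_j(z_i)$ and $q_iK_j(z_i)$ form two i.i.d. sequences in $[-\kappa,\kappa]$ with the same mean. Applying Hoeffding's inequality to each gives (8), and hence (7), with $\eta$ replaced by $4\sqrt{\ln(4m/\delta)/(2n)}$. Under this reading, (1) holds with $B/16$ in place of $B$, and Corollary 4 holds with $B/8$ in place of $B/32$.
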